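# Identification of Switched Autoregressive Systems in Closed Loop: A Critical Feedback Delay and a Subpolynomial Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a switched autoregressive system from $N$ noisy output samples when the hidden mode is chosen by an unknown supervisor that reads the same measurements. The system is generic and stable under arbitrary switching, its orders and number of modes are known, and the measurement noise is white Gaussian with known variance. The supervisor satisfies a conditional excitation condition.

We show that the worst-case error is governed by the feedback delay. If the delay exceeds the autoregressive order, the noise-corrected algebraic method of Hojjatinia, Lagoa and Dabbene attains the optimal rate $N^{-1/2}$. For every shorter delay, the minimax error is $\exp\{-(\log N)^{1/2+o(1)}\}$, so no estimator attains any polynomial rate. The lower bound holds at every positive noise level, even with a white exogenous input and mode probabilities that are arbitrarily close to uniform. The upper bound is attained by a one-pass algorithm.

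## 1 Introduction

Switched autoregressive (SAR) models describe plants that move among finitely many linear regimes, and they are a standard model class in hybrid system identification [5]. They are hard to identify because the active regime is not recorded. The algebraic approach [3, 4] removes this difficulty for exact data. The product of the mode equations vanishes whichever mode is active, so the coefficients can be found without modeling the switching mechanism.

Much effort has gone into preserving this property under noise. Bounded noise is treated by convex relaxations in [6]. Hojjatinia, Lagoa and Dabbene [1, 2] showed that random measurement noise of any size can be averaged out, by correcting a moment matrix whose size does not grow with the record. Later errors-in-variables methods [7, 8] concentrate on computation and structure selection. Finite-sample parameter bounds such as [9, 10] assume that the modes are observed, while the bounds in [11] concern prediction error.

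The correction in [1] treats the noise-free output as deterministic. The switching may therefore be arbitrary only as long as it ignores the measurements. In many hybrid systems it does not. A controller changes mode because of a sensor reading. In the physical activity application that motivates [1], people may change their behavior after looking at the tracker that also supplies the data. For a single linear system, informative closed-loop data still give the rate $N^{-1/2}$ [12]. One would like to know whether the same holds with hidden modes.

This paper answers that question for generic stable systems of any order with $n\ge2$ modes, under Gaussian noise and an excitation condition. Let $\tau$ be the delay with which measurements reach the supervisor, and let $p$ be the autoregressive order.

- If $\tau>p$, the minimax rate is $N^{-1/2}$. This is a martingale version of the argument in [1].
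- If $\tau\le p$, consistent identification is still possible, with error at most $\exp(-\sqrt{\log N}/C)$.
- If $\tau\le p$, every estimator has worst-case error at least $\exp(-C\sqrt{\log N}\log\log N)$.

The last statement is the main contribution. It shows that, under fast feedback, a method cannot both be free of a switching model and have polynomial sample complexity.

Moment matching is a classical route to lower bounds [13]. Here it must be carried out at every time step, on the conditional distribution of the hidden state, using only the choice of the next mode. This requires a Markov-type polynomial inequality on the finite set of reachable states. Such an inequality is known for the ternary Cantor set [14]. We prove one for random sets generated by affine contractions in any dimension, using an $L^2$ argument of Demailly [16].

### 1.1 Paper Organization

Section 2 states the problem and the main theorem. Section 3 reviews the method of [1] and extends its guarantee to long delays. Section 4 gives an algorithm for all delays. Section 5 presents the lower bound, whose proofs are in the Appendix. Section 6 concludes.

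### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $e_j$ for the coordinate vectors. Matrices carry the operator norm. The closed ball in $\mathbb C^p$ with center $z$ and radius $r$ is $\mathbb B(z,r)$. For a polynomial $P$ we put $\|P\|_Z=\sup_Z|P|$ and $\|P\|=\|P\|_{\mathbb B(0,1)}$. The Veronese vector $\nu_J(r)$ lists the monomials of degree $J$ in $r$. The letter $C$ denotes positive constants that do not depend on $N$ or on the supervisor.

## 2 Problem Statement

### 2.1 System Model

Consider, for $k\ge1$,

$$
x_k=\sum_{j=1}^{p}a_{j,\sigma_k}x_{k-j}+\sum_{j=1}^{q}c_{j,\sigma_k}u_{k-j}=\theta_{\sigma_k}^T\phi_k,\qquad y_k=x_k+\eta_k. \tag{1}
$$

Here $\sigma_k\in[n]$ is the hidden mode, $\phi_k=(x_{k-1},\dots,x_{k-p},u_{k-1},\dots,u_{k-q})^T$, and $\theta=(\theta_1,\dots,\theta_n)$. The system starts at rest: $x_k=0$ and $y_k=\eta_k$ for $k\le0$, and $u_k=0$ for $k<0$.

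A *supervisor with delay* $\tau\ge1$ chooses $(u_{k-1},\sigma_k)$ as a measurable function of $(y_j)_{j\le k-\tau}$ and of a random seed independent of the noise. The function may depend on $k$, $N$ and $\theta$. Let $\mathcal F_k$ be generated by $(u_{j-1},\sigma_j,\eta_j)$, $j\le k$.

**Assumption 1.**

- The integers $n\ge2$ and $p,q\ge1$ are known.
- The $\eta_k$ are independent $\mathcal N(0,s^2)$, with $s>0$ known.
- The input satisfies $|u_k|\le1$.
- For a fixed $\rho\in(0,\frac1{2n})$, all $k\ge1$, all $i\in[n]$ and all Borel sets $I\subset[-\rho,\rho]$,
$$
\Pr(u_{k-1}\in I,\ \sigma_k=i\mid\mathcal F_{k-1})\ge\rho\,\mathrm{Leb}(I). \tag{2}
$$

With the state $z_k=(x_k,\dots,x_{k-p+1})^T$, model (1) reads

$$
z_k=T_{k,\sigma_k}(z_{k-1}),\qquad T_{k,i}(z)=A_iz+e_1\sum_{j=1}^q c_{j,i}u_{k-j},
$$

where $A_i$ is the companion matrix with first row $(a_{1,i},\dots,a_{p,i})$.

Put $L=p+q$. Starting from rest, a mode word $w\in[n]^L$ and inputs $v=(u_0,\dots,u_{L-1})^T$ produce

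$$
\phi_L=\Phi_wv,\qquad x_L=g_w^Tv,\qquad g_w=\Phi_w^T\theta_{w_L}.
$$

The square matrix $\Phi_w$ does not depend on $w_L$. Let $\bar\Phi$ be its average over $w$.

**Assumption 2.**

- (i) There are $C_0\ge1$ and $\lambda\in(0,1)$ such that $\|A_{i_k}\cdots A_{i_1}\|\le C_0\lambda^k$ for all words.
- (ii) All $a_{p,i}$ are nonzero, and $c_{1,1},\dots,c_{1,n}$ are distinct.
- (iii) The $n^L$ vectors $g_w$ are distinct, and $\Phi_{(1,\dots,1)}$ and $\bar\Phi$ are invertible.

Condition (i) is open, with locally uniform constants. Conditions (ii) and (iii) fail only on a proper algebraic set. Indeed, the $g_w$ are distinct for $x_k=\frac12x_{k-1}+\sigma_ku_{k-1}$, and both matrices in (iii) are permutation matrices when every mode is $x_k=u_{k-q}$. Thus almost every stable system satisfies Assumption 2.

### 2.2 Problem Definition

Since modes can be relabeled, we measure error by

$$
\operatorname{dist}(\hat\theta,\theta)=\min\Big\{1,\ \min_\pi\max_i|\hat\theta_{\pi(i)}-\theta_i|\Big\},
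$$

where $\pi$ ranges over permutations.

**Problem 1.** Let $\theta^\circ$ satisfy Assumption 2, and let $U$ be a sufficiently small closed ball around it. Determine the order of

$$
\mathcal R_N(\tau)=\inf_{\hat\theta}\ \sup\ E[\operatorname{dist}(\hat\theta,\theta)].
$$

The infimum is over estimators based on $u_0,\dots,u_{N-1}$ and $y_1,\dots,y_N$. The supremum is over $\theta\in U$ and over supervisors with delay $\tau$ that satisfy Assumption 1.

**Theorem 1.** *In the setting of Problem 1, there is $C$ such that, for all large $N$,*

$$
C^{-1}N^{-1/2}\le\mathcal R_N(\tau)\le CN^{-1/2}\qquad\text{if }\tau>p,
$$

$$
\exp\big(-C\sqrt{\log N}\,\log\log N\big)\le\mathcal R_N(\tau)\le\exp\big(-\sqrt{\log N}/C\big)\qquad\text{if }1\le\tau\le p.
$$

The proof is completed at the end of Section 5.

## 3 Long Delays: A Review

### 3.1 Hybrid Decoupling Constraint

Let $\ell=(\ell_1,\dots,\ell_J)$ be distinct vectors. The points $(x,v)$ that satisfy $x=\ell_j^Tv$ for some $j$ are the zeros of

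$$
P_\ell(x,v)=\prod_{j=1}^J(x-\ell_j^Tv)=\mathbf c(\ell)^T\nu_J(x,v).
$$

A form of degree $J$ that vanishes on open pieces of all these hyperplanes is a multiple of $P_\ell$. Hence, for any bounded open set $O\neq\emptyset$,

$$
\sum_{j=1}^J\int_O\nu_J(\ell_j^Tv,v)\,\nu_J(\ell_j^Tv,v)^T\,dv \tag{3}
$$

has kernel spanned by $\mathbf c(\ell)$.

Following [3], we *factor* a symmetric matrix $\widehat M$ as follows. Let $P$ be the form whose coefficient vector is a least singular vector of $\widehat M$. Fix $v_0$ such that the numbers $\ell_j^Tv_0$ are distinct, which holds for almost every choice. At each root $\hat x_j$ of $P(\cdot,v_0)$, set

$$
\hat\ell_j=-\nabla_vP(\hat x_j,v_0)\big/\partial_xP(\hat x_j,v_0).
$$

Whenever a step of an algorithm does not give a well-defined real answer, we return an arbitrary estimate.

Say that a symmetric $M$ has *gap* $\mu$ at $\ell$ if $M\mathbf c(\ell)=0$ and $M\succeq\mu I$ on $\mathbf c(\ell)^\perp$. Averaging preserves this property.

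**Lemma 1.** *If $M$ has gap $\mu>0$ at $\ell$, factoring $\widehat M$ gives $\operatorname{dist}(\hat\ell,\ell)\le C\|\widehat M-M\|$. The constant depends on $\mu$ and is locally uniform in $\ell$.*

*Proof.* A unit least singular vector $\hat{\mathbf c}$ satisfies $|M\hat{\mathbf c}|\le2\|\widehat M-M\|$. It is therefore within $2\|\widehat M-M\|/\mu$ of the line through $\mathbf c(\ell)$. For multiples of $P_\ell$, the roots are simple and the formula is exact. So the formula is a smooth function of the coefficients nearby. For large perturbations, use $\operatorname{dist}\le1$. ∎

### 3.2 Correction for Noise

Let $H_j(y)=s^j\mathrm{He}_j(y/s)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Then $E[H_j(x+\eta_k)]=x^j$ for deterministic $x$. To *correct* a matrix of monomials, replace every power $x_k^j$ by $H_j(y_k)$. Let $\widehat M_k$ be the corrected version of

$$
M_k=\nu_n(x_k,\phi_k)\,\nu_n(x_k,\phi_k)^T.
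$$

*Algorithm 1* (from [1]).

Step 1. Average $\widehat M_k$ over $L\le k\le N$.

Step 2. Factor the average to obtain $\hat\theta$.

**Theorem 2.** *In the setting of Problem 1 with $\tau>p$, Algorithm 1 satisfies $E[\operatorname{dist}(\hat\theta,\theta)]\le CN^{-1/2}$.*

*Proof.* The vector $(x_k,\phi_k)$ is a function of the seed and of $(\eta_j)_{j<k-p}$. These variables are independent of $\eta_{k-p},\dots,\eta_k$. Since $L>p$, it follows that

$$
E[\widehat M_k\mid\mathcal F_{k-L}]=E[M_k\mid\mathcal F_{k-L}]=:M_k^\circ.
$$

The matrices $\widehat M_k-M_k^\circ$ have bounded second moments and are uncorrelated at lags of at least $L$. Their average is $O(N^{-1/2})$ in $L^2$.

Clearly $M_k^\circ\mathbf c(\theta)=0$. If the last $L$ modes are $(1,\dots,1,i)$, then $\phi_k$ equals $\Phi_{(1,\dots,1)}(u_{k-L},\dots,u_{k-1})^T$ plus a bounded $\mathcal F_{k-L}$-measurable offset. By (2), $M_k^\circ$ dominates a constant multiple of a matrix (3) with $\ell=\theta$. Compactness in $\theta$ and in the offset gives a uniform gap. Lemma 1 now applies. ∎

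If $\tau\le p$, then $x_k$ may depend on $\eta_{k-p}$, and the first identity in this proof fails.

## 4 SAR System Identification in the Presence of Fast Feedback

The correction is valid for every delay if it is applied only to the newest output. We therefore need a constraint that involves no older output. Such a constraint holds approximately after a stretch of small inputs, because the system is then nearly at rest. The next $L$ inputs $v$ produce an output close to one of the $n^L$ values $g_w^Tv$.

### 4.1 On the Responses from Rest

The unlabeled set $\{g_w\}$ determines $\theta$. The last entry of $g_w$ is $c_{1,w_L}$, so sorting by that entry groups the vectors by $w_L$. The average of group $i$ is

$$
\bar g_i=\bar\Phi^T\theta_i. \tag{4}
$$

Averaging (1) over all words gives the time-invariant system with coefficients $n^{-1}\sum_i\theta_i$. The overall average $\bar g$ of the $g_w$ lists its impulse response in reverse order. Hence, for $j\le p$, row $j$ of $\bar\Phi$ is $\bar g^T$ shifted $j$ places to the left and padded with zeros. The other rows select the last $q$ inputs. So $\bar\Phi$ is known from $\bar g$, and (4) can be solved for $\theta_i$.

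### 4.2 Identification Algorithm

*Algorithm 2.* Put $m_0=\lfloor\frac12\sqrt{\log N}\rfloor$ and $N_0=\lceil\sqrt N\rceil$.

Step 1. Cut the record into blocks of $m_0+L$ steps. Call a block *quiet* if its first $m_0$ inputs have modulus at most $e^{-m_0}$.

Step 2. For each of the first $N_0$ quiet blocks, let $v$ be its last $L$ inputs and $x$ its last output. Average the corrected versions of $\nu_{n^L}(x,v)\nu_{n^L}(x,v)^T$.

Step 3. Factor the average to obtain $n^L$ vectors.

Step 4. Sort them by their last entries into $n$ equal groups, and solve (4).

The matrix is larger than in Algorithm 1, but its size does not depend on $N$.

**Theorem 3.** *In the setting of Problem 1, for every $\tau\ge1$ and all large $N$, Algorithm 2 satisfies $E[\operatorname{dist}(\hat\theta,\theta)]\le\exp(-\sqrt{\log N}/C)$.*

*Proof.* By (2), each block is quiet with conditional probability at least $(\rho e^{-m_0})^{m_0}=N^{-1/4+o(1)}$. The number of quiet blocks thus dominates a binomial variable with mean $N^{3/4+o(1)}$. By Chebyshev's inequality, it is less than $N_0$ with probability $O(N^{-1/2})$. At this cost, we may let the process run until $N_0$ quiet blocks have occurred.

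Let $t$ be the stopping time at which the small inputs of one of these blocks end. By stability,

$$
x=g_w^Tv+O(e^{-m_0}+\lambda^{m_0}),
$$

where $w$ lists the last $L$ modes of the block. The noise on $x$ is independent of $(\mathcal F_t,x,v)$. The conditional mean of the corrected matrix is therefore

$$
E\big[\nu_{n^L}(g_w^Tv,v)\,\nu_{n^L}(g_w^Tv,v)^T\mid\mathcal F_t\big]+O(e^{-m_0}+\lambda^{m_0}).
$$

By (2) and (3), the first term has a uniform gap at $(g_w)_w$. The deviations from the conditional means are martingale differences with bounded second moments. Step 4 is Lipschitz near the exact vectors. Lemma 1 thus gives

$$
E[\operatorname{dist}(\hat\theta,\theta)]\le C\big(N_0^{-1/2}+e^{-m_0}+\lambda^{m_0}\big).\qquad∎
$$

**Remark 1.** Suppose that the experimenter can force the first $m_0$ inputs of every block to be zero, and that (2) holds in the remaining $L$ steps. Take $m_0=\lceil\log N/\log(1/\lambda)\rceil$ and use all blocks. The same proof gives error $O(\sqrt{\log N/N})$ for every delay. Planned rest periods therefore avoid the obstruction described next.

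## 5 Limits of Identification under Fast Feedback

Define $\theta'$ from $\theta$ by changing two coefficients:

$$
c'_{1,1}=c_{1,1}+\varepsilon a_{p,1},\qquad c'_{1,2}=c_{1,2}-\varepsilon a_{p,2}. \tag{5}
$$

Since $A_ie_p=a_{p,i}e_1$, the corresponding state maps satisfy

$$
T'_{k+1,1}(z)=T_{k+1,1}(z+h),\qquad T'_{k+1,2}(z)=T_{k+1,2}(z-h),\qquad h=\varepsilon u_ke_p. \tag{6}
$$

### 5.1 An Example

The system simulated in [1] has $p=q=1$, poles $0.3$ and $-0.5$, and input gains $1$ and $-1$. The perturbation (5) changes the gains to $1+0.3\varepsilon$ and $-1+0.5\varepsilon$.

Suppose that, given the measurements, the state were distributed as $\xi\pm h/2$, with a fair sign independent of $\xi$. The supervisor of $\theta$ could use mode 1 for the plus sign and mode 2 for the minus sign. The supervisor of $\theta'$ could do the opposite. By (6), the next state would have the same conditional law in both systems, and the sensor would reveal no difference.

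The actual conditional law is discrete and need not have this form. We show that the exchange can nevertheless be imitated on all polynomials of degree about $\sqrt{\log N}$, by slightly reweighting the reachable states.

In higher order, $h$ moves only the oldest coordinate $x_{k-p+1}$ of the state. To choose $\sigma_{k+1}$, the supervisor then needs the measurements only up to $y_{k-p+1}$. This is why the critical delay is $p$.

### 5.2 On Polynomials and Reachable States

Call a finite set $Z$ *$K$-norming for degree $B$* if $\|P\|\le K\|P\|_Z$ for all polynomials of degree at most $B$. The first lemma says that a bounded number of steps is likely to produce such a set.

**Lemma 2.** *Let Assumption 2(i)–(ii) hold, and let the inputs be i.i.d. with a bounded density on $[-1,1]$. For each $B\ge1$ there are $b$, $d_0$ and $C$ with the following property. Fix a real state $z_t$ with $|z_t|\le1$, and fix the inputs before $u_t$. Let $Z$ be the set of states $z_{t+b}$ obtained from all words in $[n]^b$. Then, for $K\ge1$,*

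$$
\Pr(Z\text{ is not }K\text{-norming for degree }B)\le CK^{-1/d_0}.
$$

A norming set also controls polynomials of much higher degree. The next lemma is a quantitative form of the Waldschmidt–Skoda bound on orders of vanishing [17], proved by the method of [16].

**Lemma 3.** *Let $Z\subset\mathbb B(0,\frac12)$ be $K$-norming for degree $B\ge1$. If $\deg P\le d$, $d\ge1$ and $0<r\le\frac12$, then*

$$
\max_{z\in Z}\|P\|_{\mathbb B(z,r)}\ge\Big(\frac{r^p}{CK^{p+1}}\Big)^{d/B}\|P\|,
$$

*where $C$ depends only on $p$ and $B$.*

Nesting such sets doubles the controlled degree at each level.

**Lemma 4.** *Let $\kappa\ge1$ and $B=\lceil10(\kappa p+p+2)\rceil$, and let $\delta>0$ be small enough in terms of $p$ and $\kappa$. For $1\le j\le l$, let $\mathcal S_j$ be a finite family of affine maps of $\mathbb C^p$ whose linear parts have norm at most $\delta$ and inverse of norm at most $\delta^{-\kappa}$. Put*

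$$
Q_0=\{\xi_0\},\qquad Q_j=\bigcup_{S\in\mathcal S_j}S(Q_{j-1}),\qquad \xi_j=S_j^*(\xi_{j-1})\ \text{ for some }S_j^*\in\mathcal S_j.
$$

*Suppose that all $Q_j$ lie in $\mathbb B(0,\frac12)$, and that each set $\{S(\xi_{j-1}):S\in\mathcal S_j\}$ is $\delta^{-1}$-norming for degree $B$. Then*

$$
\|P\|_{\mathbb B(\xi_l,\,\delta^{\kappa l}/2)}\le3^l\,\|P\|_{Q_l}\qquad\text{whenever }\deg P<2^l.
$$

### 5.3 Indistinguishable Systems

**Theorem 4.** *Let $n\ge2$, let $\theta$ satisfy Assumption 2(i)–(ii), and let the noise be white Gaussian with any variance $s^2>0$. Let the inputs be exogenous and i.i.d., with a bounded density on $[-1,1]$. There are $C_1$ and $C$ such that the following holds for all large $N$. If $\beta\in(0,1]$ and*

$$
0<\varepsilon\le\beta\exp\big(-C_1\sqrt{\log N}\,\log\log N\big), \tag{7}
$$

*then there are switching rules with delay $p$, one for $\theta$ and one for the system $\theta'$ of (5), such that:*

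1. *every conditional mode probability, given the past and the inputs, is within $\beta$ of $1/n$;*
2. *the two laws of the data are at total variation distance at most $C(\varepsilon\log N+1/N)$, which tends to zero.*

*Proof.* See the Appendix, where Lemmas 2–4 are also proved.

Theorem 4 applies to the example of Section 5.1, since it does not require Assumption 2(iii).

*Proof of Theorem 1.* The upper bounds are Theorems 2 and 3. For the lower bounds we use Le Cam's two-point inequality. If two admissible data laws are at total variation distance at most $1/2$, every estimator has risk at least $\operatorname{dist}(\theta,\theta')/8$ under one of them.

For $\tau\le p$, apply Theorem 4 at $\theta^\circ$, with uniform inputs, $\beta=1/n-2\rho$, and equality in (7). Both supervisors satisfy (2), and a supervisor with delay $p$ also has delay $\tau$. For large $N$ we have $\theta'\in U$ and $\operatorname{dist}(\theta^\circ,\theta')\ge\varepsilon/C$.

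For $\tau>p$, take independent uniform inputs and modes, and change $c_{1,1}$ by $\varepsilon$. Given inputs and modes, each output changes by $O(\varepsilon)$, so the Kullback–Leibler divergence is $O(N\varepsilon^2)$. Take $\varepsilon$ to be a small multiple of $N^{-1/2}$ and use Pinsker's inequality. ∎

## 6 Conclusion and Future Work

For generic stable SAR systems with Gaussian measurement noise and the excitation condition (2), the autoregressive order is the critical feedback delay. Above it, the rate $N^{-1/2}$ is attainable without a switching model. At or below it, identification remains consistent, but the worst-case error decays more slowly than every power of $N$. Delaying the feedback or scheduling rest periods restores a parametric or nearly parametric rate.

Our two bounds for short delays differ by a factor $\log\log N$ in the exponent, and we do not know which is closer to the truth. Moreover, the supervisors of Theorem 4 depend on $N$ and on the system. It would be useful to know which restricted classes of supervisors, such as threshold rules, allow polynomial rates.

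## References

[1] S. Hojjatinia, C. M. Lagoa, F. Dabbene. Identification of switched autoregressive systems from large noisy data sets. arXiv:1804.07411, 2018.

[2] S. Hojjatinia, C. M. Lagoa, F. Dabbene. Identification of switched autoregressive exogenous systems from large noisy datasets. *Int. J. Robust Nonlinear Control* 30, 2020.

[3] R. Vidal, S. Soatto, Y. Ma, S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. *IEEE Conf. Decision and Control*, 2003.

[4] Y. Ma, R. Vidal. Identification of deterministic switched ARX systems via identification of algebraic varieties. *Hybrid Systems: Computation and Control*, 2005.

[5] S. Paoletti, A. Juloski, G. Ferrari-Trecate, R. Vidal. Identification of hybrid systems: a tutorial. *Eur. J. Control* 13, 2007.

[6] N. Ozay, C. Lagoa, M. Sznaier. Set membership identification of switched linear systems with known number of subsystems. *Automatica* 51, 2015.

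[7] M. Sznaier, X. Zhang, O. Camps. Efficient identification of error-in-variables switched systems using a Riemannian embedding. *IEEE Trans. Automat. Control* 69, 2024.

[8] Y. Gharehmohammadlou, M. K. Shirani Faradonbeh, M. Khosravi, D. Boob. Stochastic optimization for switch-system identification under errors-in-variables. arXiv:2611.33545, 2026.

[9] T. Sarkar, A. Rakhlin, M. Dahleh. Data driven estimation of stochastic switched linear systems of unknown order. arXiv:1909.04617, 2019.

[10] S. Shi, O. Mazhar, B. De Schutter. Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching. arXiv:2203.09862, 2022.

[11] L. Massucci, F. Lauer, M. Gilson. A statistical learning perspective on switched linear system identification. *Automatica* 145, 2022.

[12] U. Forssell, L. Ljung. Closed-loop identification revisited. *Automatica* 35, 1999.

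[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[14] L. Białas, A. Volberg. Markov's property of the Cantor ternary set. *Studia Math.* 104, 1993.

[15] T. Ohsawa, K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.* 195, 1987.

[16] J.-P. Demailly. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.* 1, 1992.

[17] H. Skoda. Estimations $L^2$ pour l'opérateur $\bar\partial$ et applications arithmétiques. *Lecture Notes in Math.* 578, 1977.

[18] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

## Appendix

### A. Proof of Lemma 2

We first start from rest and allow arbitrary real inputs. We claim that, for each $B$, some finite input sequence gives a reachable set on which no nonzero polynomial of degree at most $B$ vanishes. This is trivial for $B=0$. Suppose that $Z$ is such a set for degree $B$.

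For inputs $\bar u\in\mathbb R^p$ and $w\in[n]^p$, let $\xi_w$ be the state reached from rest. Compare the word $(1,\dots,1)$ with the word having a single 2, in position $j$. Their outputs agree before time $j$. At time $j$ they differ by $(c_{1,2}-c_{1,1})\bar u_{j-1}$ plus terms in earlier inputs. Choose $\bar u$ so that all $p$ of these differences are nonzero. By triangularity, the $\xi_w$ affinely span $\mathbb R^p$.

Append the inputs $R\bar u$ to the sequence that produced $Z$. After division by $R$, the new reachable set consists of the points

$$
\xi_w+R^{-1}(A_wz+o_w),\qquad z\in Z,\quad w\in[n]^p.
$$

Here $A_w$ is an invertible product of companion matrices, and $o_w$ does not depend on $z$ or $R$.

Suppose that, along a sequence $R\to\infty$, polynomials $F_R$ of degree at most $B+1$ and norm one vanish on these sets. Pass to a limit $F\ne0$. The polynomial $z\mapsto F_R(\xi_w+R^{-1}(A_wz+o_w))$ vanishes on $Z$, and its part of degree $B+1$ is $O(R^{-B-1})$. By the choice of $Z$, its lower coefficients are also $O(R^{-B-1})$. The derivatives of $F_R$ of order $j\le B$ at $\xi_w+o_w/R$ are therefore $O(R^{j-B-1})$.

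Hence $F$ vanishes to order $B+1$ at every $\xi_w$. It follows that $F(z)=F^{\rm top}(z-\xi_w)$ for all $w$, where $F^{\rm top}$ is the part of $F$ of degree $B+1$. So $F^{\rm top}$ has $p$ linearly independent periods. It is then constant, and thus zero. This contradiction proves the claim.

Let $b$ be the length of the input sequence given by the claim. Choose $\binom{B+p}{p}$ words whose end states make the evaluation matrix of the monomials of degree at most $B$ invertible. With the initial data of the lemma, the determinant $\mathcal D$ of this matrix is a polynomial in the $b$ new inputs. Its degree is at most the sum $d_0$ of the monomial degrees. Its homogeneous part of degree $d_0$ is the determinant obtained from rest, which is nonzero and does not depend on the initial data. Consequently, $\sup_{[-1,1]^b}|\mathcal D|\ge1/C$.

The multivariate Remez inequality [18] states that

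$$
\sup_{[-1,1]^b}|\mathcal D|\le\big(4b\,2^b/\mathrm{Leb}(I)\big)^{d_0}\sup_I|\mathcal D|
$$

for measurable $I\subset[-1,1]^b$ of positive measure. Since the input density is bounded, $\Pr(|\mathcal D|\le t)\le Ct^{1/d_0}$ for $t>0$. The matrix entries are bounded, so by Cramer's rule $Z$ is $(C/|\mathcal D|)$-norming. ∎

### B. Proof of Lemma 3

We use the Ohsawa–Takegoshi theorem for extension from a point [15, 16]. Let $W$ be plurisubharmonic on the open ball $\Omega\subset\mathbb C^p$ of center $0$ and radius $R$, and let $W(z_0)=0$. Then there is a holomorphic $F$ on $\Omega$ with

$$
F(z_0)=1,\qquad\int_\Omega|F|^2e^{-2W}\le C_pR^{2p}, \tag{8}
$$

where $C_p$ depends only on $p$.

Normalize so that $\|P\|=|P(z_0)|=1$ with $|z_0|\le1$. Take $W=(B/d)\log|P|$ and $R\ge4$. The maximum principle on complex lines gives $|P|\le R^d$ on $\Omega$, so $e^W\le R^B$. By (8) and the mean value inequality, $|F|\le CR^B$ on $\mathbb B(0,R/2)$.

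By Cauchy's estimates, the Taylor polynomial $F_B$ of degree $B$ at the origin satisfies $|F-F_B|\le C'/R$ on the unit ball, with $C'=C'(p,B)\ge1$. Choose $R=8C'K$. Then $\|F_B\|\ge7/8$, so $\|F_B\|_Z\ge7/(8K)$. Hence $|F(z)|\ge3/(4K)$ for some $z\in Z$. The mean value inequality and (8) now give

$$
\frac{r^{2p}}{CK^2}\le\int_{\mathbb B(z,r)}|F|^2\le C_pR^{2p}\,\|P\|_{\mathbb B(z,r)}^{2B/d}.
$$

Substituting $R=8C'K$ proves the lemma. ∎

### C. Proof of Lemma 4

We prove by induction on $j$ that, for $\deg P<2^j$,

$$
\|P\|\le\delta^{-2^j/4}\|P\|_{Q_j},\qquad\|P\|_{\mathbb B(\xi_j,\,\delta^{\kappa j}/2)}\le3^j\|P\|_{Q_j}. \tag{9}
$$

For $j=0$, $P$ is constant. Let $j\ge1$, put $d=2^j$, and normalize $\|P\|=1$.

For $S\in\mathcal S_j$, let $P_S$ be the Taylor polynomial of $P\circ S$ at $\xi_{j-1}$, of degree $d/2-1$. We have $|P|\le1$ on $\mathbb B(S(\xi_{j-1}),\frac12)$, and $S$ maps the unit ball into $\mathbb B(S(\xi_{j-1}),\frac32\delta)$. Cauchy's estimates give

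$$
\|P\circ S-P_S\|\le\sum_{i\ge d/2}(3\delta)^i\le\delta^{d/3}. \tag{10}
$$

Here and below, the required smallness of $\delta$ does not depend on $d\ge2$.

Apply Lemma 3 with $K=\delta^{-1}$ and $r=\delta^\kappa/2$. For some $S$,

$$
\|P\|_{\mathbb B(S(\xi_{j-1}),r)}\ge\delta^{(\kappa p+p+2)d/B}\ge\delta^{d/10}.
$$

This ball lies in $S(\mathbb B(0,1))$, so (10) yields $\|P_S\|\ge\frac12\delta^{d/10}$. The first inequality of (9) at level $j-1$, together with (10), gives

$$
\|P\|_{Q_j}\ge\tfrac12\delta^{d/8+d/10}-\delta^{d/3}\ge\delta^{d/4}.
$$

This is the first inequality at level $j$.

In particular, the error in (10) is at most $\|P\|_{Q_j}$. For $S=S_j^*$ we get $\|P_S\|_{Q_{j-1}}\le2\|P\|_{Q_j}$. The second inequality at level $j-1$ then gives

$$
\|P\circ S\|_{\mathbb B(\xi_{j-1},\,\delta^{\kappa(j-1)}/2)}\le(2\cdot3^{j-1}+1)\|P\|_{Q_j}\le3^j\|P\|_{Q_j}.
$$

The image of this ball under $S$ contains $\mathbb B(\xi_j,\delta^{\kappa j}/2)$. ∎

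### D. Proof of Theorem 4

**Step 1: Parameters.** Primes refer to $\theta'$, which has the same matrices $A_i$ as $\theta$. Rescale the output so that all states reached from a zero state, in either system, have norm at most $1/2$. This changes $s$ and $\varepsilon$ by a fixed factor.

We work with the delayed outputs

$$
\tilde y_k=y_{k-p+1}=e_p^Tz_k+\eta_{k-p+1},\qquad1\le k\le N':=N+p-1.
$$

Together with the inputs, they contain the data. A rule that chooses $\sigma_{k+1}$ from $\tilde y_1,\dots,\tilde y_k$, the earlier modes and $u_0,\dots,u_k$ has delay $p$. Put

$$
G=\lceil C_2\sqrt{\log N}\,\rceil,\quad\delta=C_0\lambda^G,\quad l=\lceil\log_2G\rceil,\quad D=2^l-1,\quad m=G^2,\quad Y=1+4s\sqrt{\log N}.
$$

Products of between $G$ and $3G$ matrices $A_i$ have norm at most $\delta$. For large $G$, their inverses have norm at most $\delta^{-\kappa}$, where $\kappa\ge1$ depends only on $\theta$. Take $B$ from Lemma 4, and then $b$ and $d_0$ from Lemma 2. Choose $C_2$ so that, for large $N$,

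$$
\lambda^m\le N^{-2},\qquad(2\delta)^{D+1}\le N^{-2},\qquad l\,(C\delta^{1/d_0})^{\lfloor G/b\rfloor}\le N^{-2}. \tag{11}
$$

This is possible because each left side is at most $\exp(-G^2/C)$, with $C$ independent of $C_2$. The constant $C_1$ in (7) is chosen last.

**Step 2: Good words.** Fix $k\ge m$, and let $w\in[n]^m$ list the modes at times $k-m+1,\dots,k$. Let $\zeta_j(w)$ and $\zeta'_j(w)$ be the states at time $j$ obtained from a zero state at time $k-m$, using $w$ and the actual inputs. We omit the index when $j=k$. If $w$ is the actual word, stability gives

$$
|z_j-\zeta_j(w)|\le C\lambda^{j-k+m}\ \text{ under }\theta,\qquad |z_j-\zeta'_j(w)|\le C\lambda^{j-k+m}\ \text{ under }\theta',\qquad|\zeta_j(w)-\zeta_j'(w)|\le C\varepsilon. \tag{12}
$$

Consider the $l$ windows $(k-2iG,\ k-(2i-1)G]$, $1\le i\le l$. Each contains $\lfloor G/b\rfloor$ disjoint blocks of $b$ steps. Call a block $(t,t+b]$ *good* if the states reached from $\zeta_t(w)$ by all words of length $b$ form a $(2\delta)^{-1}$-norming set for degree $B$. Call $w$ *good* if every window contains a good block.

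The inputs $u_t,\dots,u_{t+b-1}$ of a block are independent of $(\sigma_j,u_{j-1})_{j\le t}$. The latter variables determine $\zeta_t(w)$ and the goodness of earlier blocks. Lemma 2 and (11) therefore give, for any causal switching rule,

$$
\Pr(\text{the actual word at time }k\text{ is not good})\le N^{-2}. \tag{13}
$$

For good $w$, select the first good block in each window. Let $\mathcal Q(w)$ be the set of words that agree with $w$ outside the selected blocks. These words share the last $G$ modes, so

$$
|\zeta(\tilde w)-\zeta(w)|\le\delta\qquad(\tilde w\in\mathcal Q(w)). \tag{14}
$$

Let $t_1<\dots<t_l$ be the ends of the selected blocks, and put $t_0=k-(2l+1)G$. For large $N$, $t_0\ge k-m$. All the gaps $t_j-t_{j-1}$, and also $k-t_l$, lie in $[G,3G]$.

Apply Lemma 4 with $\xi_j=\zeta_{t_j}(w)$, taking for $\mathcal S_j$ the transition maps from time $t_{j-1}$ to time $t_j$ along words in $\mathcal Q(w)$. Then compose with the common transition map from $t_l$ to $k$. With $r=\delta^{\kappa(l+1)}/4$, we obtain

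$$
\|P\|_{\mathbb B(\zeta(w),2r)}\le3^l\max_{\tilde w\in\mathcal Q(w)}|P(\zeta(\tilde w))|\qquad(\deg P\le D). \tag{15}
$$

Under $\theta'$, each point of the norming sets moves by $O(\varepsilon)$. This changes the value of a polynomial $P$ of degree at most $B$ by at most $C\varepsilon\|P\|$. For large $C_1$ we have $\varepsilon/r\to0$, so these sets remain $\delta^{-1}$-norming. Thus (15) also holds with $\zeta'$ in place of $\zeta$. Moreover, $\mathbb B(\zeta(w),r)\subset\mathbb B(\zeta'(w),2r)$.

**Step 3: Weights that imitate the exchange.** Let $h=\varepsilon u_ke_p$. On polynomials, define

$$
S=\exp(h^T\nabla),\qquad\Lambda=\tanh\big(\tfrac12h^T\nabla\big)
$$

by their power series, which terminate. Then $SP(z)=P(z+h)$, and

$$
1-S+\Lambda(1+S)=0,\qquad1-S^{-1}-\Lambda(1+S^{-1})=0. \tag{16}
$$

The series of $\tanh(x/2)$ has no constant term, and its coefficients have modulus at most one. For $\deg P\le D$, Cauchy's estimates give

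$$
|\Lambda P(\zeta(w))|\le\sum_{j=1}^Dj!\,(\varepsilon/r)^j\,\|P\|_{\mathbb B(\zeta(w),r)}\le\frac{2D\varepsilon}{r}\,\|P\|_{\mathbb B(\zeta(w),r)}.
$$

Combine this with (15) and the Hahn–Banach theorem. For every good $w$, there are real weights $\gamma(w,\cdot)$ and $\gamma'(w,\cdot)$, supported on $\mathcal Q(w)$, such that for all real $P$ of degree at most $D$,

$$
\Lambda P(\zeta(w))=\sum_{\tilde w}\gamma(w,\tilde w)P(\zeta(\tilde w))=\sum_{\tilde w}\gamma'(w,\tilde w)P(\zeta'(\tilde w)). \tag{17}
$$

Each weight vector has $\ell^1$ norm at most

$$
\omega:=2\cdot3^lD\varepsilon/r=\varepsilon\exp\big(O(\sqrt{\log N}\log\log N)\big).
$$

For large $C_1$, $\omega\le1$. Among the admissible weights, take those of least Euclidean norm. They are Borel functions of $u_0,\dots,u_k$. If $w$ is not good, set the weights to zero.

**Step 4: The switching rules.** Condition on the inputs until the end of Step 6. Under $\theta$, choose $\sigma_{k+1}=1$ with probability $1/n+\chi_k$, choose $\sigma_{k+1}=2$ with probability $1/n-\chi_k$, and choose every other mode with probability $1/n$. Under $\theta'$, do the same with $\chi'_k$. Set $\chi_k=\chi'_k=0$ for $k<m$ and for $k\ge N'$. The remaining values are defined recursively.

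Let $\alpha_k(y)$ be the density of $(\tilde y_1,\dots,\tilde y_k)$ under $\theta$. Let $\alpha_k(w,y)$ be the joint density with the last $m$ modes. Define $\alpha'_k$ in the same way. These densities depend only on inputs before $u_k$.

Call $y\in\mathbb R^k$ *active* if all its entries have modulus at most $Y$ and $\alpha'_k(y)\ge\alpha_k(y)/2$. If $y$ is not active, set $\chi_k=\chi_k'=0$. If $y$ is active and the last $m$ modes are $\tilde w$, set

$$
\chi_k(\tilde w,y)=\frac{\sum_w\alpha_k(w,y)\gamma(w,\tilde w)}{n\,\alpha_k(\tilde w,y)},\qquad
\chi'_k(\tilde w,y)=-\frac{\sum_w\alpha_k(w,y)\gamma'(w,\tilde w)}{n\,\alpha'_k(\tilde w,y)}. \tag{18}
$$

Both numerators use $\alpha_k$.

We show by induction that

$$
|\chi_k|,\ |\chi'_k|\le\frac{\beta}{nm}. \tag{19}
$$

This makes the rules well defined and proves the first assertion of the theorem. Suppose that (19) holds before time $k$. Then any product of $m$ earlier mode probabilities is within a constant factor of $n^{-m}$. Let $\psi$ be the $\mathcal N(0,s^2)$ density and, for active $y$, put

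$$
\Gamma(w)=\prod_{j=k-m+1}^k\psi\big(y_j-e_p^T\zeta_j(w)\big).
$$

On $|x|\le1$, the function $x\mapsto\log\psi(y_j-x)$ is $O(Y)$-Lipschitz. By (12), in either system, the distances from the actual states to the $\zeta_j(w)$ sum to $O(1+m\varepsilon)=O(1)$. Summing over the older modes therefore gives

$$
\alpha_k(w,y)=e^{O(Y)}\,n^{-m}\,\alpha_{k-m}(y_1,\dots,y_{k-m})\,\Gamma(w),
$$

and the same holds for $\alpha'$. After normalization, both $\alpha_k(w,y)/\alpha_k(y)$ and $\alpha'_k(w,y)/\alpha'_k(y)$ equal $e^{O(Y)}\Gamma(w)/\sum_{\bar w}\Gamma(\bar w)$.

By stability, changing one letter changes the states $\zeta_j$ by a total of $O(1)$. A word $\tilde w\in\mathcal Q(w)$ differs from $w$ in at most $bl$ letters, so $\Gamma(w)/\Gamma(\tilde w)=e^{O(lY)}$. Since $y$ is active, we conclude that

$$
\alpha_k(w,y)\le e^{O(lY)}\min\{\alpha_k(\tilde w,y),\ \alpha'_k(\tilde w,y)\}.
$$

A given $\tilde w$ belongs to $\mathcal Q(w)$ for at most $(mn^b)^l$ words $w$. Hence

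$$
|\chi_k|,\ |\chi'_k|\le(mn^b)^l\,e^{O(lY)}\,\omega=\varepsilon\exp\big(O(\sqrt{\log N}\log\log N)\big).
$$

The implied constant does not depend on $k$ or $C_1$. So (7) implies (19) when $C_1$ is large.

**Step 5: Accumulated error.** Let $\mathcal A$ be the event that $\alpha'_k<\alpha_k/2$ along the observed sequence for some $k\le N'$. Let $\Psi$ be a real function of $\tilde y_1,\dots,\tilde y_{N'}$ that satisfies $|\Psi|\le1$ and is constant on $\mathcal A$.

Let $V_k(z,y)$ be the expectation of $\Psi$ in the following experiment. The first $k$ delayed outputs are set to $y$ and the state $z_k$ is set to $z$. From then on, $\theta'$ runs with independent uniform modes. Put

$$
\Delta_k=E[V_k(z_k,\tilde y_1,\dots,\tilde y_k)]-E'[V_k(z_k,\tilde y_1,\dots,\tilde y_k)],
$$

where $E$ and $E'$ refer to the two closed loops of Step 4. Then $\Delta_0=0$ and $\Delta_{N'}=E\Psi-E'\Psi$.

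For fixed $k$ and $y$, define $f_i(z)$ by the same experiment, except that the first transition is $T_{k+1,i}$. By (6),

$$
V_k(z,y)=\frac1n\Big(f_1(z+h)+f_2(z-h)+\sum_{i\ge3}f_i(z)\Big).
$$

Write $X(z)=f_1(z)-f_1(z+h)+f_2(z)-f_2(z-h)$. It follows that

$$
\Delta_{k+1}-\Delta_k=E\Big[\tfrac1nX(z_k)+\chi_k\,(f_1-f_2)(z_k)\Big]-E'\Big[\chi'_k\big(f_1(z_k+h)-f_2(z_k-h)\big)\Big]. \tag{20}
$$

Given the future modes in the experiment, the future outputs are independent Gaussians. Their means are affine in $z$, with geometrically decaying linear parts. For complex $x$ we have $|\psi(x)|=\psi(\operatorname{Re}x)\exp((\operatorname{Im}x)^2/2s^2)$. Hence each $f_i$ extends to an entire function with

$$
|f_i(z)|\le\exp(C|\operatorname{Im}z|^2), \tag{21}
$$

uniformly in $k$, $y$, $N$ and $\Psi$. In particular, the $f_i$ are uniformly Lipschitz on $\mathbb R^p$.

For $k<m$, (20) is therefore $O(\varepsilon)$. For $k\ge m$, split the histories $y$ into three classes.

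- If $\mathcal A$ has occurred by time $k$, all $f_i$ equal the same constant. The contribution is zero.
- Otherwise, if some entry of $y$ exceeds $Y$ in modulus, then $\chi_k=\chi'_k=0$. The Gaussian tail bound gives a contribution $O(N^{-2})$.
- All remaining histories are active.

On the third class, replace $z_k$ by $\zeta(w)$ under $E$ and by $\zeta'(w)$ under $E'$. By (11) and (12), this costs $O(N^{-2})$. Substituting (18), the contribution becomes $\frac1n\int\sum_w\alpha_k(w,y)\,\Xi_w\,dy$, where the integral is over this class and

$$
\begin{aligned}
\Xi_w=X(\zeta(w))&+\sum_{\tilde w}\gamma(w,\tilde w)\,(f_1-f_2)(\zeta(\tilde w))\\
&+\sum_{\tilde w}\gamma'(w,\tilde w)\big[f_1(\zeta'(\tilde w)+h)-f_2(\zeta'(\tilde w)-h)\big].
\end{aligned}
$$

If $w$ is not good, then $|\Xi_w|\le4$. If $w$ is good, (16) and (17) show that $\Xi_w$ vanishes whenever $f_1$ and $f_2$ are polynomials of degree at most $D$. We may thus subtract their Taylor polynomials at $\zeta(w)$. By (12) and (14), all evaluation points are within $2\delta$ of $\zeta(w)$. The absolute values of the weights sum to at most $4+4\omega\le8$. So (21), Cauchy's estimates and (11) give

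$$
|\Xi_w|\le C(2\delta)^{D+1}\le CN^{-2}.
$$

Summing (20) over $k$, we obtain

$$
|E\Psi-E'\Psi|\le\mathcal E:=C\Big(m\varepsilon+\frac1N+\sum_{k=m}^{N'-1}\Pr(\text{the actual word at time }k\text{ is not good}\mid\text{inputs})\Big). \tag{22}
$$

**Step 6: Total variation.** Splitting $\mathcal A$ according to the first time at which it occurs shows that $\Pr'(\mathcal A)\le\Pr(\mathcal A)/2$. Applying (22) to $\Psi=1_{\mathcal A}$ then gives $\Pr(\mathcal A)\le2\mathcal E$. For any event $\mathcal H$ determined by the delayed outputs, applying (22) to $\Psi=1_{\mathcal H\setminus\mathcal A}$ gives

$$
\Pr(\mathcal H)-{\Pr}'(\mathcal H)\le\mathcal E+\Pr(\mathcal A)\le3\mathcal E.
$$

Finally, average over the inputs, which have the same law in both systems. By (13), and since $m=O(\log N)$, the total variation distance is at most $C(\varepsilon\log N+1/N)$. ∎
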